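# Perfect Pipelining Can Require Large Fields

Claude

*Autonomous unpublished manuscript*

### (Lower Bounds for Linear Network Coding Gossip in Adversarial Directed Networks)

**Abstract.** Haeupler showed that gossip by random linear network coding (RLNC) spreads $k$ messages in $O(k+T)$ rounds in many network models, where $T$ is the time needed for one message. His bounds hold over every finite field and against an adaptive adversary. He asked how general this "perfect pipelining" is.

We study synchronous broadcast networks on $n$ nodes in which an adaptive adversary picks each round's topology from a given family of directed graphs, with $T$ the family's worst-case fault-free flooding time. Over fields of size $q\ge n^2$, RLNC pipelines perfectly on every family. Our main result is that, in any fixed characteristic, polynomial field size is necessary for this. We construct families of strongly connected graphs on which *every* linear protocol over a field of that characteristic with $q\le n^c$ needs more than $n^c(k+T)$ rounds, for a constant $c>0$. For each fixed field, including $\mathbb F_2$, we also construct polynomial-size families that require $\tilde\Omega(Tk^{1/3})$ rounds when $k$ and $T$ are at least logarithmic. Both lower bounds hold for centralized randomized protocols with unlimited memory and complete feedback.

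## I. Introduction

This paper shows that the field size can change the running time of network coding gossip by a polynomial factor, however the coding coefficients are chosen.

In gossip, $k$ messages have to reach all $n$ nodes of a network. If one message can be flooded in $T$ rounds, then flooding the messages one after another takes $kT$ rounds, and the best one can hope for is $O(k+T)$. Haeupler [1] proved that RLNC gossip [2], [3] attains this bound in a wide range of models. One example is synchronous broadcast on dynamic directed graphs of given isoperimetric number. In his analysis the topology may be chosen by an adaptive adversary, and the field may be as small as $\mathbb F_2$, so that all coding is done with XORs.

He closes by asking which conditions on a network model guarantee perfect pipelining. A natural candidate is the weakest condition imaginable: whatever the adversary does, a single message floods in $T$ rounds. We show that this condition suffices for large fields and fails for small ones. The failure is not caused by random coefficients, lack of coordination or limited memory. No linear protocol avoids it.

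**Our Results.** Let $\mathcal G$ be a family of directed graphs on $n$ nodes. In each round the adversary picks a graph from $\mathcal G$, and then every node broadcasts one packet. Let $T$ be the worst-case time to flood one message from any node.

1. If $q\ge n^2$, RLNC finishes in $4(k+T)$ rounds with high probability on every family (Theorem VI.1). This is a short application of the technique of [1] and serves as the benchmark.
2. For every prime $p$ there is a $c>0$ and, for all large $n$, a family and a value of $k$ with the following property. Every linear protocol over a field of characteristic $p$ and size at most $n^c$ needs more than $n^c(k+T)$ rounds (Theorem VI.2).
3. For every fixed field, and $k,T\ge C\log(kT)$, there is a family of polynomial size on which every linear protocol needs $\Omega(Tk^{1/3}/\log^{4/3}(kT))$ rounds (Theorem VI.3). For $T=k$, XOR coding thus needs $k^{4/3-o(1)}$ rounds where a large field needs $O(k)$.

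In characteristic 2, for example, coefficients of $\Theta(\log n)$ bits are therefore both necessary and sufficient for perfect pipelining on all families. The lower bounds use only the adversary of [1], who does not see the packets of the current round.

The hard families are built for the purpose, and they contradict no theorem of [1]. They show that its independence of the field size is a property of the models treated there, which cannot be extended to all models. Our $T$ is the fault-free flooding time. The conclusion of [1] also phrases the question in terms of the expected time of a faulty flood, and we do not settle that variant.

## II. Background and Related Work

RLNC gossip was introduced by Deb, Médard and Choute [2]. The analysis of [1] reduces it to the flooding of a single message in which each transmission fails with probability $1/q$. If the schedule is fixed in advance, RLNC over a field of polynomial size stops, with high probability, at exactly the optimal time [5]. Haeupler and Karger [6] showed that in always-connected networks a field of size $n^{\Omega(k)}$ defeats even an adversary who knows all future coin flips.

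Lower bounds on the field size are classical for static multicast [10], [11]. They concern exact solvability with one symbol per link. They do not limit long-run throughput, because a static link can carry a symbol of an extension field over several rounds. In a dynamic network the pieces of such a symbol may go to different places.

**Lower Bounds in Dynamic Networks.** Kuhn, Lynch and Oshman [4] proved lower bounds for token forwarding, that is, for protocols that do not code. Dutta et al. [8] proved an $\Omega(nk/\log n)$ bound for centralized token forwarding in always-connected networks. Haeupler and Kuhn [9] extended it in several directions, including protocols that code only at the source. For randomized protocols, the bounds of [8], [9] need an adversary who sees the current packets.

The closest result on field size is due to Haeupler and Médard [7, Lemma 5.4]. They show that a variant of RLNC that stores a constant number of packets is extremely slow against an adaptive adversary if $\log q=o(\log n)$. That bound concerns one protocol and relies on its nodes forgetting. We know of no earlier bound that separates small from large fields by a polynomial factor for all linear gossip protocols.

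Letting the adversary choose from a fixed family of graphs is standard in distributed computing, under the name *oblivious message adversary*; see, e.g., [12]. The word "oblivious" there means that the family does not change. The choices within it may be adaptive.

**Organization.** Section III defines linear protocols and Section IV presents the algebraic tools. Section V gives the model, the hard networks and a template for the adversary. Section VI states the theorems and Section VII extends the main one to vector coding. Proofs are in the Appendix.

## III. Linear Gossip Protocols

Every packet is a linear combination of the $k$ messages over $\mathbb F_q$, and we identify it with its coefficient vector in $\mathbb F_q^k$. The *subspace* of a node is spanned by the unit vectors of its initial messages and by the packets it has received. In a *linear protocol*, each node sends in each round one vector of its subspace. Staying silent amounts to sending zero. The protocol has *finished* when every subspace is $\mathbb F_q^k$.

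RLNC is the protocol that picks these vectors uniformly and independently. In our lower bounds they may be picked in any way at all. For instance, a central randomized scheduler may pick them, knowing the entire past, the adversary's strategy and the graph of the current round.

## IV. Our Technique

### A. Previous Approaches

The adversary of [8] gives nodes random sets of tokens for free. It then connects nodes that already know each other's transmissions, and a union bound over all possible transmissions shows that such connections are plentiful. We borrow both the free side information and the union bound.

Against coding this is not enough. A combination that involves one unknown message is new to the receiver, and a protocol will try to keep every unknown message present in every combination. We show that over a small field it cannot do so, even for two rounds.

### B. Forcing Cancellations

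**Definition IV.1.** A *circuit* has a set of *slots*, a set of *middle gates* that each read some slots, and a set of *top gates* that each read some middle gates. For a top gate $\gamma$, let $\mathrm{In}(\gamma)$ be the set of slots read by its middle gates.

An *evaluation* over $\mathbb F_q$ assigns vectors, indexed by the slots, to the gates. A middle gate gets a vector supported on the slots it reads. A top gate $\gamma$ gets a linear combination $v_\gamma$ of the vectors of its middle gates.

A slot $a$ is *dropped* if $v_\gamma(a)=0$ for some $\gamma$ with $a\in\mathrm{In}(\gamma)$. A set $B$ of slots *covers* $a$ if $v_\gamma$ is supported on $B$ for some $\gamma$ with $a\in\mathrm{In}(\gamma)$.

Here is the smallest example, over $\mathbb F_2$. Take three slots and one middle gate for each pair. Put one top gate on each middle gate and a fourth on all three. If the first three top gates drop nothing, the middle gates hold $110$, $101$ and $011$. The fourth top gate then holds a vector of even weight, so it drops a slot.

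The next lemma handles larger fields with a circuit of only polynomial size, and it drops nearly all slots.

**Lemma IV.2.** *Fix a prime $p$. For every integer $Q\ge2$ and $0<\delta<1$ there is a circuit with $r\ge1/\delta$ slots and $(Q/\delta)^{O_p(1)}$ slots and gates in total such that the following holds. In every evaluation over a field of characteristic $p$ and size at most $Q$, at most $\delta r$ slots are not dropped.*

A gate that drops $a$ is useful to the adversary only if the receiver may learn the other slots in that gate. The next lemma arranges this with receivers that may learn very little.

**Lemma IV.3.** *Fix a prime $p$ and let $s\ge2$ be a power of two. There are a circuit with $m\ge s$ slots, where $m$ is a power of two, and sets of slots $(B_z)_{z\in Z}$ such that:*

1. *$m$, $|Z|$ and the number of gates are at most $s^{O_p(1)}$;*
2. *$|B_z|\le m/(4s^2)$ for every $z$;*
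3. *in every evaluation over a field of characteristic $p$ and size at most $s$, there are at most $|Z|m/(4s^4)$ pairs $(z,a)$ for which $B_z$ does not cover $a$.*

## V. Network Model and Hard Networks

**The Model.** We use the synchronous BROADCAST model of [1]. In round $t$ the adversary chooses a directed graph $G(t)\in\mathcal G$, knowing everything that happened in earlier rounds. Each node then chooses a packet, which is delivered to all its out-neighbors.

The *flooding time* of $\mathcal G$ is the least $T$ such that, for every start node and every sequence of $T$ graphs from $\mathcal G$, a message forwarded by all informed nodes reaches everyone. A graph may be repeated. Hence a finite flooding time $T$ implies that each graph in $\mathcal G$ is strongly connected with diameter at most $T$.

### A. The Hard Networks

Fix a circuit with slots $[m]=\{1,\dots,m\}$, a set $Z$ and an integer $L\ge1$. The network has the following nodes.

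- A *source* $\sigma$, an *announcer* $\beta$, and one *collector* for each $z\in Z$.
- A node $x_a$ for each slot $a$, and a node for each middle gate.
- *Stations* $x_{z,a,j}$ for $z\in Z$, $a\in[m]$ and $1\le j\le L$. We put $x_{z,a,0}=x_a$. For $0\le j<L$, the *step* $e=(z,a,j)$ leads from $x_{z,a,j}$ to $x_{z,a,j+1}$.
- For each top gate $\gamma$, each step $e$ and all $i,i'\in[m]$, nodes $\gamma[i]$, $\gamma[i,i']$, $e[i]$ and $e[i,i']$.

A graph of the family is specified by an *index* $t\in[m]$, an *active collector* $z^*$, and one *switch* for each step $e=(z,a,j)$ and each pair $(i,i')\in[m]^2$. The switch is set either to "advance" or to a top gate $\gamma$ with $a\in\mathrm{In}(\gamma)$. The edges are as follows.

1. Every node has an edge to $\sigma$ and an edge from $\beta$. Each $x_a$ has an edge to the middle gates that read $a$. Each $x_{z,a,L}$ has an edge to $z$.
2. There is an edge $\sigma\to x_t$. Each middle gate has an edge to $\gamma[t]$ for every $\gamma$ that reads it. For each step $e=(z,a,j)$ there is an edge $x_{z,a,j}\to e[t]$.
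3. For all $\gamma$, $e$ and $i$ there are edges $\gamma[i]\to\gamma[i,t]$ and $e[i]\to e[i,t]$.
4. The switch of $e=(z,a,j)$ and $(i,i')$ contributes the edge $e[i,i']\to x_{z,a,j+1}$ if it is on "advance", and the edge $\gamma[i,i']\to z$ if it is set to $\gamma$.
5. There is an edge $z^*\to\beta$.

The family consists of all such graphs. The number of nodes is polynomial in $m$, $|Z|$, $L$ and the number of gates. It can be increased at will by adding nodes that have only an edge to $\sigma$ and an edge from $\beta$. Such nodes affect none of the arguments.

**Lemma V.1.** *The flooding time of this family is at most $3L+6$.*

The reason is that a switch must either move the content of slot $a$ one station closer to $z$, or give $z$ a gate downstream of that slot. A single message profits in both cases. With many messages, the adversary will choose a gate in which slot $a$ has been cancelled.

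### B. A Template for the Adversary

All $k$ messages start at $\sigma$. The adversary plays for $m$ rounds and uses index $t$ in round $t$. A *block* is a pair $(i,i')$ with $1\le i<i'\le m$. All switches start on "advance". At the end of round $i'$ the adversary gives the switches of each block $(i,i')$ their final setting. Switches of pairs that are not blocks stay on "advance".

Let $y_t\in\mathbb F_q^k$ be the packet that $\sigma$ sends in round $t$. We give every packet a *label* in $\mathbb F_q^m$. The packet $y_t$ gets the unit vector $\mathbf 1_t$, and all packets of $\beta$ get $0$. Any other packet is a linear combination of packets that its sender received earlier. We fix one such representation and take the same combination of their labels.

To track progress along the stations, put $\tau(z,a,0)=0$ and
$$
\tau(z,a,j+1)=\min\{\,i'+1\,\},
$$
where the minimum is over all blocks $(i,i')$ with $i>\tau(z,a,j)$ whose switch for step $(z,a,j)$ has the final setting "advance". The minimum of the empty set is $\infty$. Note that $\tau(z,a,j+1)\ge\tau(z,a,j)+3$.

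**Lemma V.2.** *The following hold for every linear protocol.*

1. *The subspace of $\beta$ lies in the span of those $y_a$ for which $a$ is in the support of a label that $\beta$ has received.*
2. *For each block $(i,i')$, the labels sent by the middle gates in round $i$ and by the nodes $\gamma[i]$ in round $i'$ form an evaluation $E(i,i')$ of the circuit.*
3. *Let slot $b$ be in the support of a label sent by collector $z$ in one of the first $t$ rounds. Then either $\tau(z,b,L)\le t$, or there is a block $(i,i')$ with $i'<t$ in which a switch of $z$ is set to a gate $\gamma$ with $v_\gamma(b)\neq0$ in $E(i,i')$.*

Now let $m=sh$ for positive integers $s$ and $h$. A block is *short* if $i'-i<s$. There are fewer than $ms$ short blocks. We divide the $m$ rounds into $s$ *phases* of $h$ rounds and keep the active collector fixed within each phase.

**Lemma V.3.**

1. *Suppose $\tau(z,a,j+2h)<\infty$. Then there are $h$ distinct short blocks $(i,i')$ with $\tau(z,a,j)<i$ and $i'<\tau(z,a,j+2h)$, each of which has final setting "advance" for one of the steps $(z,a,j),\dots,(z,a,j+2h-1)$.*
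2. *Suppose that in each phase the labels sent by the active collector are supported on a common set of fewer than $k/s$ slots. Then the protocol has not finished after $m$ rounds.*

It remains to set the switches and to choose the collectors. The protocol knows which collector is active and can direct all its effort at that one. This takes about a phase to have an effect, and by then the adversary has moved to another collector.

## VI. Applications and Results

### A. Large Fields Always Pipeline

**Theorem VI.1.** *Let $n\ge16$ and $q\ge n^2$, and let $\mathcal G$ be any family on $n$ nodes with flooding time at most $T$. For every initial placement of $k$ messages and every adaptive adversary, RLNC over $\mathbb F_q$ finishes within $4(k+T)$ rounds with probability at least $1-q^{-T}$.*

We claim little novelty here. The proof is the projection analysis of [1], with a union bound over the nodes as in [7, Lemma 6.1].

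### B. Polynomial Field Size Is Necessary

**Theorem VI.2.** *For every prime $p$ there is a $c>0$ such that the following holds for all sufficiently large $n$. There are an integer $k$ and a family $\mathcal G$ on $n$ nodes, with flooding time $T\le15k$, such that for every power $q\le n^c$ of $p$ an adaptive adversary prevents every linear protocol over $\mathbb F_q$ from spreading $k$ messages from one source in $n^c(k+T)$ rounds.*

The construction is explicit. The adversary is deterministic and succeeds for every outcome of the protocol's coin flips. It uses the circuit of Lemma IV.3 and, in short blocks, sets each switch to a covering gate whenever one exists.

### C. A Stronger Bound for Fixed Fields

The exponent in Theorem VI.2 is small. For a fixed field we can afford a cancellation circuit on every set of slots of some constant size. We can also enlarge a collector's side information gradually, as slots come closer to it. This gives an exponent of $k$ that does not depend on the field.

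**Theorem VI.3.** *For every prime power $q$ there are constants $c_q,C_q>0$ such that the following holds for all integers $k,T\ge2$ with $\min(k,T)\ge C_q\log(kT)$. There is a family on at most $(kT)^{C_q}$ nodes, with flooding time at most $T$, on which an adaptive adversary forces every linear protocol over $\mathbb F_q$ to use at least*
$$
c_q\,\frac{T\,k^{1/3}}{\log^{4/3}(kT)}
$$
*rounds to spread $k$ messages from one source.*

## VII. Extensions

One may try to escape the lower bound by cutting every message and packet into $d$ pieces and coding on the pieces over $\mathbb F_p$. The coefficients are then $d\times d$ matrices. With $d\ge2\log_p n$ this simulates a large field, and Theorem VI.1 applies. A much smaller number of pieces does not help.

**Corollary VII.1.** *On the families of Theorem VI.2, the same lower bound holds for all protocols whose coefficients are $d\times d$ matrices over $\mathbb F_p$, provided that $p^{d^2}\le n^c$.*

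## VIII. Conclusions and Open Questions

For adversaries that choose from a fixed family of directed graphs, a bound on the flooding time yields perfect pipelining over large fields. Over small fields of fixed characteristic it does not, for any linear protocol.

Several questions remain open. For fixed fields, the worst case lies between $\tilde\Omega(Tk^{1/3})$ and the $kT$ rounds of sequential flooding. Theorem VI.2 leaves the range $n^c<q<n^2$, and its exponent deteriorates as the characteristic grows, so it gives no polynomial lower bound on the size of prime fields. Our networks also rely on directed edges, and our adversary relies on linearity. We do not know whether similar separations hold for undirected graphs or for nonlinear codes.

## Appendix: Proofs

**Proof of Lemma IV.2.** Let $f=(p-1)Q^2+1$. Choose a prime $P$ with $f^p/\delta\le P\le2\lceil f^p/\delta\rceil$, and a set $X\subseteq\mathbb F_P$ of size $f$. We use graphs of low-degree polynomials as sets with small intersections, as in [13].

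The slots are the $r=P^{p+1}$ polynomials of degree at most $p$ over $\mathbb F_P$. There is a middle gate for each point $(\xi,\eta)\in X\times\mathbb F_P$, and it reads the slots $u$ with $u(\xi)=\eta$. There is a top gate for each polynomial $w$ of degree at most $p$, and it reads the middle gates $(\xi,w(\xi))$ for $\xi\in X$. The size bounds are immediate.

Fix an evaluation. Let $\kappa(u,\xi)$ be coordinate $u$ of the vector at middle gate $(\xi,u(\xi))$. Write $v_w$ as a combination of the vectors of its middle gates, and let $\alpha(w,\xi)$ be the coefficient of gate $(\xi,w(\xi))$. Then
$$
v_w(u)=\sum_{\xi\in X:\ u(\xi)=w(\xi)}\alpha(w,\xi)\,\kappa(u,\xi). \tag{1}
$$

Each polynomial $u$ names both a slot and a top gate. The map $\xi\mapsto(\alpha(u,\xi),\kappa(u,\xi))$ takes at most $Q^2$ values on $X$. By the choice of $f$, it is constant on some set $I_u$ of $p$ points. Call the pair $(I_u,\,u|_{I_u})$ the *signature* of $u$. There are at most $f^pP^p\le\delta r$ possible signatures.

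Suppose that $u\ne w$ have the same signature, and let $I=I_u=I_w$. The two polynomials agree on the $p$ points of $I$. They agree nowhere else, because their difference is nonzero and has degree at most $p$. Both $\alpha(w,\cdot)$ and $\kappa(u,\cdot)$ are constant on $I$. Hence (1) is a sum of $p$ equal terms and vanishes. Since $u\in\mathrm{In}(w)$, slot $u$ is dropped.

So a slot that is not dropped shares its signature with no other slot. There are at most $\delta r$ such slots. ∎

**Proof of Lemma IV.3.** Take the circuit of Lemma IV.2 with $Q=s$ and $\delta=1/(4s^4)$. We call it the *small circuit* and call its $r$ slots *inputs*.

Let $D$ be the least multiple of 4 with $2^{D/6}\ge r$. By the Gilbert–Varshamov bound [16], there is a binary code of length $D$ and distance at least $D/4$ with at least $2^{(1-H(1/4))D}\ge2^{D/6}$ words, where $H$ is the binary entropy. Identify the inputs with $r$ of its words.

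The slots of the new circuit are the strings in $\Sigma^D$, where $|\Sigma|=256$. Thus $m=2^{8D}=r^{O(1)}$. For a pair of strings $g=(g^0,g^1)$ and a word $\omega\in\{0,1\}^D$, let $\phi_g(\omega)$ be the string whose $j$-th symbol is $g^{\omega_j}_j$. For each of the $m^2$ pairs $g$, include a copy of the small circuit in which input $\omega$ is replaced by slot $\phi_g(\omega)$.

Let $Z$ consist of the $mr$ pairs $(b,\omega)$ of a string and an input. Let $B_{(b,\omega)}$ be the set of strings that agree with $b$ in at least $D/4$ positions. Then
$$
|B_{(b,\omega)}|\le2^D\,256^{3D/4}=m\,2^{-D}\le m/r\le m/(4s^2).
$$
This proves the first two claims.

Fix an evaluation and a copy $g$. We lift the evaluation to the small circuit. At each middle gate, assign the coefficient of a slot to one of the gate's inputs that $\phi_g$ maps to that slot, and assign zero to any others. Keep the coefficients used by the top gates. The original vectors are then the images of the lifted ones under the linear map induced by $\phi_g$. Consequently, if the lift drops input $\omega$, then the set $\{\phi_g(\omega'):\omega'\ne\omega\text{ an input}\}$ covers $\phi_g(\omega)$.

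Now consider $z=(b,\omega)$ and a slot $a$. There is exactly one $g$ with $\phi_g(\omega)=a$ and $\phi_g(\bar\omega)=b$, where $\bar\omega$ is the complement of $\omega$. For each other input $\omega'$, the string $\phi_g(\omega')$ agrees with $b$ wherever $\omega'$ differs from $\omega$. It therefore lies in $B_z$. So $B_z$ covers $a$ whenever $\omega$ is dropped in the lift of copy $g$.

The map $(z,a)\mapsto(g,\omega)$ is a bijection, and each copy has at most $\delta r$ inputs that are not dropped. Hence at most $\delta rm^2=\delta|Z|m$ pairs are not covered. ∎

**Proof of Lemma V.1.** Take any start node and any sequence of graphs from the family. After one round $\sigma$ is informed. After two rounds some $x_a$ is informed, and after three rounds so are all middle gates that read $a$.

Fix a collector $z$. Suppose that at some time from then on $x_{z,a,j}$ is informed, with $j<L$, and put $e=(z,a,j)$. Let the next two graphs have indices $i$ and $i'$. After these two rounds $e[i,i']$ is informed, and so is $\gamma[i,i']$ for every $\gamma$ with $a\in\mathrm{In}(\gamma)$. In the third round, the switch of $e$ and $(i,i')$ informs either $x_{z,a,j+1}$ or $z$.

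Thus after $3L+3$ rounds $z$ or $x_{z,a,L}$ is informed. After $3L+4$ rounds every collector is informed. One more round informs $\beta$, and another informs everyone. ∎

**Proof of Lemma V.2.** (1) By induction, a packet with label $\lambda$ that is not sent by $\beta$ equals $\sum_a\lambda_ay_a$ plus a combination of packets that $\beta$ sent in earlier rounds. Those packets lie in the earlier subspace of $\beta$, which is initially zero. The claim follows by induction on the rounds.

(2) Packets from $\beta$ have label zero, so we may ignore them from now on. Node $x_a$ hears only $y_a$, so its labels are multiples of $\mathbf 1_a$. The labels of a middle gate are therefore supported on the slots it reads. Node $\gamma[i]$ hears only the packets that its middle gates send in round $i$. Its label in round $i'$ is a combination of their labels.

(3) We first claim that, for $j\ge1$, all labels received by $x_{z,a,j}$ are multiples of $\mathbf 1_a$, and that they are zero before round $\tau(z,a,j)$. We use induction on $j$. Consider the step $e=(z,a,j)$ with $j\ge0$.

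Node $e[i]$ hears only the packet that $x_{z,a,j}$ sends in round $i$. Its label is a multiple of $\mathbf 1_a$, and it can be nonzero only if $i>\tau(z,a,j)$. Node $e[i,i']$ hears only the packet that $e[i]$ sends in round $i'$, whose label can be nonzero only if moreover $i'>i$. It can pass on a nonzero label only from round $i'+1$ on, when its switch has its final setting. This proves the claim for $j+1$.

Collector $z$ hears only the stations $x_{z,a,L}$ and those nodes $\gamma[i,i']$ that one of its switches selects. Such a selection is made only for a block and takes effect in round $i'+1$. Node $\gamma[i,i']$ hears only the packet that $\gamma[i]$ sends in round $i'$, so all its labels are multiples of $v_\gamma$ in $E(i,i')$. The statement follows. ∎

**Proof of Lemma V.3.** (1) For each of the $2h$ steps, take a block that attains the minimum in the definition of $\tau$. The intervals $[i,i']$ of these blocks are disjoint and lie in $[1,m]$. At most $m/s=h$ of them have $i'-i\ge s$. The others are short and have the stated properties.

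(2) Node $\beta$ hears only active collectors. Over all $s$ phases, the labels it receives are supported on fewer than $k$ slots. By Lemma V.2(1), its subspace has dimension less than $k$. ∎

**Proof of Theorem VI.1.** Following [1], a node *knows* $\mu\in\mathbb F_q^k$ if its subspace is not orthogonal to $\mu$. Every nonzero $\mu$ is initially known to some node, and a node that knows every nonzero $\mu$ has the full subspace.

Fix $\mu\neq0$. Call a round *clean* if every node that knows $\mu$ sends a packet that is not orthogonal to $\mu$. Given the past, a round fails to be clean with probability at most $n/q\le q^{-1/2}$. In a clean round, knowledge of $\mu$ is flooded along all edges, and it is never lost. The graphs of any $T$ clean rounds form a sequence from $\mathcal G$. So after $T$ clean rounds all nodes know $\mu$.

Let $t=4(k+T)$. Since $q\ge256$, the probability of having fewer than $T$ clean rounds among the first $t$ is at most
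$$
2^t\,q^{-(t-T)/2}\le q^{\,t/8-(t-T)/2}=q^{-3k/2-T}.
$$
A union bound over $\mu$ completes the proof. ∎

**Proof of Theorem VI.2.** Let $s\ge2$ be a power of two and apply Lemma IV.3. Put $k=h=m/s$ and $L=3h$, and build the network of Section V. It has at most $s^C$ nodes, for a constant $C=C(p)$. Its flooding time satisfies $T\le9k+6\le15k$. Let $q\le s$ be a power of $p$.

Consider a step $(z,a,j)$ and a block $(i,i')$. If the block is short and $B_z$ covers $a$ in $E(i,i')$, the adversary sets the switch to a gate that witnesses this. Otherwise it leaves the switch on "advance".

Consider the phase consisting of rounds $t+1,\dots,t+h$. Fewer than $ms$ short blocks have $i'\le t$. By Lemma IV.3 and averaging, there is a collector $z$ for which at most
$$
ms\cdot\frac{m}{4s^4}=\frac{m^2}{4s^3}
$$
pairs of a slot $a$ and such a block have $a$ not covered by $B_z$. The adversary knows these evaluations at the end of round $t$, and it makes $z$ active.

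Let $A=\{a:\tau(z,a,2h)\le t+1\}$. By Lemma V.3(1), each $a\in A$ is uncovered in at least $h$ of these blocks. Hence
$$
|A|\le\frac{m^2}{4s^3h}=\frac{m}{4s^2}.
$$
For $a\notin A$ we have $\tau(z,a,3h)>t+h$. By Lemma V.2(3), all labels that $z$ sends during the phase are supported on $B_z\cup A$. This set has at most $m/(2s^2)=k/(2s)$ elements.

By Lemma V.3(2), the protocol has not finished after $m=sk\ge(s/16)(k+T)$ rounds.

Given a large $n$, take the largest power of two $s$ with $s^C\le n$, and pad the network to $n$ nodes. Then $s>n^{1/C}/2$. For $c=1/(2C)$ and $n$ large enough we have $s\ge16n^c$, which proves the theorem. ∎

**Proof of Theorem VI.3.** Lemma IV.2 with $Q=q$ and $\delta=1/2$ gives a circuit with a constant number $r$ of slots in which every evaluation over $\mathbb F_q$ drops a slot. For $q=2$ one may use the example with $r=3$. Put
$$
\Lambda=\lceil\log_2(kT)\rceil,\qquad h=\Big\lfloor\frac{T}{12\Lambda}\Big\rfloor,\qquad s=\Big\lfloor\Big(\frac{k}{6r\Lambda}\Big)^{1/3}\Big\rfloor,
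$$
and let $m=sh$ and $L=2h\Lambda$. If $C_q$ is large enough, then $s,h\ge1$ and $m=\Omega_q(Tk^{1/3}/\Lambda^{4/3})$. Also $m\le2^\Lambda$ and $3L+6\le T$.

Our circuit has $m$ slots and one copy of the small circuit on each set of $r$ slots. We use $N=rm^{r+4}$ collectors. The network then has $(kT)^{O(r)}$ nodes and flooding time at most $T$.

*Patterns.* Given an evaluation, choose in every $r$-set one slot that is dropped in the corresponding copy. We call this choice a *pattern*. A set $S$ *beats* $a$ if $a$ is the chosen slot of an $r$-set whose other members lie in $S$. In that case $S$ covers $a$. Whether $S$ beats $a$ does not depend on whether $a\in S$.

At most $r-1$ members of a set $S$ are not beaten by $S$. Indeed, among any $r$ members the chosen one is beaten.

Now fix a pattern and a set $A$, and let $S$ contain each slot independently with probability $\theta$. The event that $S\cap A$ beats $a$ is independent of the event $a\in S$. Therefore
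$$
\mathbb E\,\big|\{a\in A: S\cap A\text{ does not beat }a\}\big|
=\frac1\theta\,\mathbb E\,\big|\{a\in S\cap A: S\cap A\text{ does not beat }a\}\big|
\le\frac r\theta. \tag{2}
$$
This is a standard sampling argument; compare [14].

*The switches.* Let $\theta_\ell=2^{\ell-\Lambda}$ for $0\le\ell\le\Lambda$. Each collector $z$ gets sets $S_{z,0},\dots,S_{z,\Lambda}$, where $S_{z,\ell}$ contains each slot with probability $\theta_\ell$. All these choices are independent. Note that $S_{z,\Lambda}=[m]$.

For $0\le\ell<\Lambda$, *band* $\ell$ consists of the steps with $2h\ell\le j<2h(\ell+1)$. Put
$$
A_{z,\ell}(i)=\{a:\tau(z,a,2h\ell)<i\}.
$$
Consider a step $(z,a,j)$ in band $\ell$ and a block $(i,i')$. If the block is short and $S_{z,\ell}\cap A_{z,\ell}(i)$ beats $a$ in the pattern of $E(i,i')$, the adversary sets the switch to a gate that witnesses the cover. Otherwise it leaves the switch on "advance".

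A *history* assigns a pattern to each short block. By induction on $j$, a history and the sets of $z$ determine all values $\tau(z,a,j)$, with two further properties.

- The values with $j\le2h\ell$ depend only on the history and on $S_{z,0},\dots,S_{z,\ell-1}$.
- Whether $\tau(z,a,j)\le t+1$ depends on the history only through the blocks with $i'\le t$.

In particular, the adversary can apply its rule online.

*Some collector learns little.* For a given history, define
$$
A^*_{z,\ell}=\{a:\tau(z,a,2h\ell)<\infty\},\qquad
K_z=S_{z,0}\cup\bigcup_{\ell=1}^{\Lambda}\big(S_{z,\ell}\cap A^*_{z,\ell-1}\big).
$$
Fix the history and let $\ell<\Lambda$. If $a\in A^*_{z,\ell+1}$, then by Lemma V.3(1) there are $h$ short blocks $(i,i')$ in which $a\in A_{z,\ell}(i)$ and $S_{z,\ell}\cap A_{z,\ell}(i)$ does not beat $a$. The sets $A_{z,\ell}(i)$ are independent of $S_{z,\ell}$. Conditioning on them and summing (2) over the short blocks gives
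$$
\mathbb E|A^*_{z,\ell+1}|\le\frac{ms}{h}\cdot\frac r{\theta_\ell}=\frac{rs^2}{\theta_\ell}.
$$
Since $S_{z,\ell}$ is independent of $A^*_{z,\ell-1}$, and $\theta_0m\le1$, we obtain
$$
\mathbb E|K_z|\le\theta_0m+\theta_1m+\sum_{\ell=2}^{\Lambda}\theta_\ell\,\frac{rs^2}{\theta_{\ell-2}}\le3+4rs^2(\Lambda-1)\le4rs^2\Lambda.
$$

For a fixed history, the $N$ variables $|K_z|$ are independent and lie in $[0,m]$. By Hoeffding's inequality [15], their average exceeds its mean by 1 or more with probability at most $\exp(-2N/m^2)=\exp(-2rm^{r+2})$. The number of histories is at most $r^{m^r\cdot ms}\le\exp(rm^{r+2})$. By a union bound, we can fix the sets $S_{z,\ell}$ once and for all so that *every* history has a collector with
$$
|K_z|\le5rs^2\Lambda<k/s. \tag{3}
$$

*The active collector.* Consider the phase consisting of rounds $t+1,\dots,t+h$. The adversary extends the patterns of the short blocks with $i'\le t$ arbitrarily to a history. It activates a collector $z$ that satisfies (3) for this extension. Below, $K_z$ refers to the extension and $\tau$ to the actual execution.

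Let $a$ be in the support of a label that $z$ sends during the phase. By Lemma V.2(3) and the rule for the switches, there is an $\ell\in\{0,\dots,\Lambda\}$ with $a\in S_{z,\ell}$ and $\tau(z,a,2h\ell)\le t+h$. The case $\ell=\Lambda$ accounts for labels from the last stations.

If $\ell=0$, then $a\in K_z$. If $\ell\ge1$, then, since every step increases $\tau$ by at least 3,
$$
\tau(z,a,2h(\ell-1))\le t+h-6h\le t+1.
$$
The bound $\tau(z,a,2h(\ell-1))\le t+1$ depends only on blocks with $i'\le t$, so it also holds in the extension. Thus $a\in S_{z,\ell}\cap A^*_{z,\ell-1}\subseteq K_z$.

By (3) and Lemma V.3(2), the protocol has not finished after $m$ rounds. ∎

**Proof of Corollary VII.1.** Let $R$ be the ring of $d\times d$ matrices over $\mathbb F_p$. Replace vector spaces by left $R$-modules throughout, so that packets lie in $R^k$ and labels in $R^m$.

The proof of Lemma IV.2 uses only that there are at most $Q$ possible coefficients and that a sum of $p$ equal terms is zero. Both facts hold for $R$ when $p^{d^2}\le Q$. The proofs of Lemmas IV.3, V.2 and V.3(1) use neither division nor commutativity.

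The adversary of Theorem VI.2 therefore keeps the packets received by $\beta$ inside a submodule generated by fewer than $k$ elements. Such a submodule has fewer than $|R|^k$ elements, so it is not all of $R^k$, and $\beta$ cannot decode. ∎
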